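# Dimension-Free Optimality of the Likelihood-Ratio Test for Verifying Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

To verify a transitivity axiom is to reject the null hypothesis that it fails. For independent pairwise comparisons, we compare the likelihood-ratio test (LRT) with the best test at each individual alternative. Suppose that every violation is witnessed by at most $k$ pairs; for weak, moderate and strong stochastic transitivity, $k=3$. If any test, even one designed for the true parameter, has error probabilities $\alpha,\beta\le1/4$, then the LRT attains them with $128k$ times as many comparisons, whatever the number of items. If the win probabilities are bounded away from $0$ and $1$, this factor tends to one as $\beta\to0$, uniformly in the dimension. For weak transitivity on a graph whose longest chordless cycle has large length $k$, every test loses a factor of order at least $k/\log^3k$ at some alternative. For complete designs with win probabilities bounded away from $0$ and $1$, we give matching necessary and sufficient signal conditions for weak transitivity. Finally, fix the error probabilities and compare all pairs of $m$ items equally often. The fewest comparisons per pair with which any model can be verified as moderately, strongly or linearly transitive are then asymptotically $(4.95\ldots)\log^3m$, $(32/\pi^2)m^2\log m$ and $(8/\pi^2)m^4\log m$, respectively.

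## 1 Introduction

Most methods for ranking items from pairwise comparisons assume some form of stochastic transitivity. Tests of this assumption usually take it as the null hypothesis (Iverson and Falmagne, 1985; Singh and Davidov, 2026), so they can refute it but cannot support it.

Haddenhorst et al. (2021) gave a sequential procedure that can confirm weak stochastic transitivity (WST) when the win probabilities stay away from $1/2$. Toyoda (2026) removed this restriction by studying the LRT of the null hypothesis that WST fails. That paper shows that the size of the LRT does not depend on the number $m$ of items. It also proves consistency when $n\Delta^2/\log m\to\infty$, where $n$ is the number of comparisons per pair and $\Delta$ is the sup-norm distance to the null. It asks whether this condition is necessary, and how to treat stronger axioms and unbalanced or sparse designs.

Behind these questions is a more basic one: how many comparisons does verification require at a given parameter, and does the LRT waste any of them? The LRT looks only at the least convincing of the $\binom m3$ triples. A test that pools evidence across triples, or that knows the true parameter, might gain more and more as $m$ grows. We prove that it cannot.

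Several lines of work bear on this question. The LRT is an intersection–union test (Berger, 1982), and its three-item Gaussian limit is the problem of Gail and Simon (1985). In simpler problems, such tests are optimal among monotone tests (Laska and Meisner, 1989), but can be dominated by other tests (Berger, 1989; Perlman and Wu, 1999). Hoeffding (1965) and Brown (1971) proved optimality of likelihood-ratio tests in the sense of error exponents, with the model held fixed. In growing dimension, Addario-Berry et al. (2010) bounded the risk of testing one point against structured families of perturbations. Kotekal et al. (2024) found local rates and sharp constants for sup-norm goodness-of-fit testing with counts. The latter is closest to the case $k=1$ below, with the test tuned to a known reference point. Here the violations may have any shape and overlap arbitrarily, and one untuned test must compete at every alternative.

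Our contributions are as follows.

- Theorem 1 treats every null hypothesis whose violations are witnessed by at most $k$ pairs. For $\alpha,\beta\le1/4$, the LRT is within a factor $128k$ of the best sample size at every alternative. At alternatives bounded away from $0$ and $1$, the factor tends to one as $\beta\to0$. Neither statement depends on the dimension.
- Theorem 2 shows that, for WST on any graph with a long chordless cycle, no test improves the dependence on $k$ by more than a factor of order $\log^3k$.
- Theorem 3 and Corollary 1 determine the signal strength needed for WST when all pairs are observed.
- Theorem 4 determines the minimal cost of verifying three stronger axioms in complete balanced designs, with exact leading constants.

Section 2 sets up the problem, Section 3 presents the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Problem Statement

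### 2.1 Model

Let $G=([m],E)$ be the graph of observed pairs. A *design* is a vector $n=(n_e)_{e\in E}$ of positive integers. It is *balanced* if these are equal, and we then write $n$ for their common value. For $e=(i,j)$ with $i<j$, we observe $n_e$ comparisons, each won by $i$ with probability $p_e=p_{ij}=1-p_{ji}$. All comparisons are independent. Let $Y_e$ be the number won by $i$, and put $\hat p_e=Y_e/n_e$ and $p_{ii}=1/2$. We write $\mathbb P^n_p$ and $\mathbb E^n_p$ for probability and expectation, omitting $n$ when it is clear.

**Definition 1.** Weak, moderate and strong stochastic transitivity (WST, MST, SST) require that, for distinct $i,j,l$ with $p_{ij},p_{jl}\ge1/2$,
$$p_{il}\ge1/2,\qquad p_{il}\ge\min(p_{ij},p_{jl}),\qquad p_{il}\ge\max(p_{ij},p_{jl}),$$
respectively. Linear stochastic transitivity (LST) requires scores $z_1,\dots,z_m$ such that, for all $i,j,i',j'$,
$$p_{ij}\ge p_{i'j'}\iff z_i-z_j\ge z_{i'}-z_{j'}.$$

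Thus LST is the one-dimensional score model with an unknown increasing link.

**Definition 2.** A nonempty set $\mathcal H_0\subset[0,1]^E$ is *$k$-local* if each $q\in\mathcal H_0$ has a *witness*: a set $\tau\subset E$ with $|\tau|\le k$ such that every point agreeing with $q$ on $\tau$ belongs to $\mathcal H_0$.

On the complete graph, the sets where WST, MST and SST fail are $3$-local. On a general graph containing a cycle, let $\mathcal H_0(G)$ consist of the points that cannot be completed to a WST matrix. Lemma 6 shows that $\mathcal H_0(G)$ is $k(G)$-local, where $k(G)$ is the length of the longest chordless cycle.

**Definition 3.** A point $p$ is *$(\alpha,\beta)$-verifiable with design $n$* if some test $\phi$, possibly randomized, satisfies
$$\sup_{q\in\mathcal H_0}\mathbb E_q^n\phi\le\alpha\qquad\text{and}\qquad\mathbb E_p^n(1-\phi)\le\beta.$$

The test may depend on $p$. Sequential procedures that use at most $n_e$ comparisons of each pair $e$ are included.

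### 2.2 Likelihood-ratio test

Let $\mathrm{KL}$ denote the Bernoulli Kullback–Leibler divergence. For $S\subset E$, put
$$D_S^n(x\|q)=\sum_{e\in S}n_e\mathrm{KL}(x_e\|q_e).$$
The LRT rejects $\mathcal H_0$ when $T_n>c$, where
$$T_n=2\inf_{q\in\mathcal H_0}D_E^n(\hat p\|q).$$
Define
$$\bar c=2\min_{0<s<1}\frac1s\left\{\log\frac1\alpha+k\log\frac{1+s}{1-s}\right\}.\tag{2.1}$$
If $q\in\mathcal H_0$ has witness $\tau$, then $T_n\le2D^n_\tau(\hat p\|q)$. By Lemma 1, the LRT with $c=\bar c$ therefore has level $\alpha$ for every $k$-local null and every design.

Our power bounds hold for every $c\le\bar c$. This includes the smallest valid critical value. It also includes the chi-bar-square critical value of Toyoda (2026), which is at most $2\log(1/\alpha)$.

## 3 Theory

For $\eta\in(0,1/2]$, write $\kappa=2+\log(1/\eta)$.

### 3.1 Optimality at every alternative

**Theorem 1.** *Let $\mathcal H_0$ be $k$-local, $\alpha,\beta\in(0,1/4]$ and $c\le\bar c$. Suppose that $p\in[0,1]^E$ is $(\alpha,\beta)$-verifiable with design $n$.*

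*(a) If $n'_e\ge128k\,n_e$ for all $e$, then $\mathbb P_p^{n'}(T_{n'}\le c)\le\beta$.*

*(b) If $p\in[\eta,1-\eta]^E$, $\varepsilon\in(0,1]$ and $n'_e\ge(1+\varepsilon)n_e$ for all $e$, then*
$$\mathbb P_p^{n'}(T_{n'}\le c)\le(3/\varepsilon)^{50\kappa k/\varepsilon}\,\beta^{1+\varepsilon/6}.$$
*The right side is at most $\beta$ when $\log(1/\beta)\ge300\kappa k\varepsilon^{-2}\log(3/\varepsilon)$.*

Appendix A.1 contains the proof.

**Remark 1. Efficiency in every dimension.** Consider balanced designs. Let $n^*$ be the least $n$ with which $p$ is $(\alpha,\beta)$-verifiable, and assume that it is finite. Let $n^{\rm LR}$ be the least $n$ at which the LRT with $c=\bar c$ has Type II error at most $\beta$ at $p$. For fixed $k$ and $\eta$,
$$n^{\rm LR}/n^*\to1\qquad\text{as }\beta\to0,$$
uniformly over $E$, $\mathcal H_0$, $\alpha\le1/4$ and $p\in[\eta,1-\eta]^E$. Rounding is harmless here. Some null point differs from $p$ on at most $k$ pairs, so $\beta\ge\frac34\eta^{kn^*}$ and hence $n^*\to\infty$.

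**Remark 2. Why the dimension disappears.** A valid competitor must react whenever $p$ is altered on a witness. Some low-order term in its Hoeffding decomposition must then be large. The squared norms of all nonconstant terms sum to at most $\beta$. These norms supply the weights of a union bound for the LRT, so the number of witnesses never enters. Related uses of low-order terms occur in the theory of sharp thresholds (Friedgut, 1999).

**Remark 3. Other hypotheses.** The proof uses no property of pairs. Theorem 1 holds for any $k$-local null hypothesis about independent binomial samples, such as the failure of a system of monotonicity constraints or triangle inequalities.

### 3.2 Sparse designs

By Theorem 1, the LRT for $\mathcal H_0(G)$ loses a factor of at most $128k(G)$. Most of this loss is unavoidable.

**Theorem 2.** *Fix $\alpha,\beta\in(0,1/4]$. There are $k_0$ and $c_0>0$ with the following property. For every graph with $k=k(G)\ge k_0$ and every sufficiently large $n$, there is a set $\mathcal P$ of alternatives to $\mathcal H_0(G)$ such that:*

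*(a) every $p\in\mathcal P$ is $(\alpha,\beta)$-verifiable with $n$ comparisons per edge;*

*(b) every level-$\alpha$ test with at most $c_0nk/\log^3k$ comparisons per edge has Type II error greater than $\beta$ at some $p\in\mathcal P$.*

See Appendix A.2 for the proof. Consequently, a family of graphs admits tests within a constant factor of the best sample size at every alternative if and only if its chordless cycles have bounded length.

### 3.3 Signal strength for WST

From here on, $G$ is complete and $m\ge3$. If $p$ satisfies WST, we label the items so that $p_{ij}\ge1/2$ for $i<j$. Put
$$b_{ij}=\{4p_{ij}(1-p_{ij})\}^{n_{ij}/2},\qquad W(s)=\sum_{j\ge i+2}b_{ij}^s+\sum_{i=1}^{m-2}(b_{i,i+1}b_{i+1,i+2})^s.$$

**Theorem 3.** *Let $\mathcal H_0$ be the failure of WST. Let $p\in[\eta,1-\eta]^E$ satisfy WST, let $\alpha,\varepsilon\in(0,1)$ and $c\le\bar c$, and take any design. There is a constant $K=K(\alpha,\varepsilon,\eta)$ such that*
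$$\mathbb P_p(T_n\le c)\le K\,W(1-\varepsilon).$$
*Conversely, if a level-$\alpha$ test has Type II error $\beta<1-\alpha$ at $p$, then*
$$\beta\ge\frac12\left(\frac{1-\alpha-\beta}{16}\right)^{1+\kappa/\varepsilon}W(1+\varepsilon).$$

Thus, for any fixed $\varepsilon$ and $\eta$, the condition $W(1-\varepsilon)\to0$ suffices for consistency of the LRT, while $W(1+\varepsilon)\to0$ is necessary for consistency of any test.

Following Toyoda (2026), let $\mathcal H_{1m}(\Delta)$ be the set of points at sup-norm distance at least $\Delta$ from this null.

**Corollary 1.** *Consider balanced designs with $m\to\infty$ and $0<\Delta\le1/2-\eta$, where $\eta$, $\alpha$ and $c\le\bar c$ are fixed. Put*
$$\lambda_m=\frac{-n\log(1-4\Delta^2)}{4\log m}.$$
*If $\liminf\lambda_m>1$, the Type II error of the LRT tends to zero uniformly over $\mathcal H_{1m}(\Delta)$. If $\limsup\lambda_m<1$, every level-$\alpha$ test has power at most $\alpha+o(1)$ at some point of $\mathcal H_{1m}(\Delta)$.*

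Both results are proved in Appendix A.3. When $\Delta\to0$, the threshold is $n\Delta^2=\log m$.

### 3.4 Stronger notions of transitivity

For an axiom $\mathsf A$, let $N_m^{\mathsf A}$ be the least balanced $n$ with which *some* $p$ is $(\alpha,\beta)$-verifiable against the failure of $\mathsf A$. An experiment with fewer comparisons cannot reach power $1-\beta$, whatever the true model and the test.

For WST, $N_m^{\rm WST}\le\lceil\log_2(1/\alpha)\rceil$. Indeed, take $p_{ij}=1$ for $i<j$, and reject when the smaller label wins every comparison. The stronger axioms have no such easy instances.

**Theorem 4.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. As $m\to\infty$,*
$$N_m^{\rm MST}\sim c_*\log^3m,\qquad N_m^{\rm SST}\sim\frac{32}{\pi^2}m^2\log m,\qquad N_m^{\rm LST}\sim\frac8{\pi^2}m^4\log m,$$
*where*
$$c_*=\left(\frac{2(3-3^{-1/2})}{\pi\log2}\right)^2=4.95\ldots.$$
*For MST and SST, the LRT with $c=\bar c$ attains these rates and constants.*

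Appendix A.4 gives the proof. For LST, the upper bound uses a test designed for a particular ordering of the win probabilities.

## 4 Conclusion

Toyoda (2026) showed that three-item witnesses make the size of the LRT independent of the number of items. We have shown that small witnesses also bound its inefficiency, at every alternative and in every dimension. In particular, the cost of verifying WST, MST or SST cannot be reduced by more than a constant factor through a different choice of test.

Three limitations remain. First, the constants in Theorem 1 are not optimized and are too large for planning experiments. Second, part (b) concerns small Type II error and interior alternatives, and does not assert full efficiency at a fixed power. Third, the proofs rely on independence across pairs.

## References

- Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010). On combinatorial testing problems. *Ann. Statist.* 38, 3063–3092.
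- Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.
- Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *J. Amer. Statist. Assoc.* 84, 192–199.
- Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12. arXiv:1702.03760.
- Brown, L. D. (1971). Non-local asymptotic optimality of appropriate likelihood ratio tests. *Ann. Math. Statist.* 42, 1206–1240.
- Debreu, G. (1958). Stochastic choice and cardinal utility. *Econometrica* 26, 440–444.
- Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.
- Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. *J. Amer. Math. Soc.* 12, 1017–1054.
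- Gail, M. and R. Simon (1985). Testing for qualitative interactions between treatment effects and patient subsets. *Biometrics* 41, 361–372.
- Haddenhorst, B., V. Bengs, and E. Hüllermeier (2021). On testing transitivity in online preference learning. *Mach. Learn.* 110, 2063–2084.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.
- Iverson, G. and J.-C. Falmagne (1985). Statistical issues in measurement. *Math. Social Sci.* 10, 131–153.
- Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30, 498–527.
- Kotekal, S., J. Chhor, and C. Gao (2024). Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871.
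- Laska, E. M. and M. J. Meisner (1989). Testing whether an identified treatment is best. *Biometrics* 45, 1139–1151.
- Perlman, M. D. and L. Wu (1999). The emperor's new tests. *Statist. Sci.* 14, 355–369.
- Singh, R. and O. Davidov (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.
- Stam, A. J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica* 32, 81–91.
- Toyoda, M. (2026). A likelihood-ratio test for verifying weak stochastic transitivity. arXiv:2609.06608.

# Supplementary Material

By sufficiency, a test can be taken to be a $[0,1]$-valued function of $Y$. Its power function is continuous, so a level constraint extends to the closure $\overline{\mathcal H}_0$.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Put $a=\log(1/\alpha)$. Whenever $T_{n'}\le\bar c$, locality provides a set $\tau$ with $|\tau|\le k$ and a point $q$, both depending on the data, such that
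$$q\in\mathcal H_0,\qquad q=p\text{ outside }\tau,\qquad D_\tau^{n'}(\hat p\|q)\le\bar c/2+1.\tag{A.1}$$
Let $\phi$ be the test in Definition 3.

**Part (a).** Put $\ell=64k$. Run $\phi$ independently on $\ell$ disjoint blocks of data, each with design $n$. Let $\psi=1$ if a strict majority of the runs reject, and $\psi=0$ otherwise. This uses at most half of the $n'_e$ comparisons of each pair.

For $x\le1/4$, we have $4x(1-x)\le x^{1/5}$. The Chernoff bound $\{4x(1-x)\}^{\ell/2}$ therefore shows that $\psi$ has level $\alpha^{\ell/10}$ and Type II error at most $\beta^{\ell/10}$ at $p$. Let $f(Y)=\mathbb P(\psi=0\mid Y)$, where $Y$ denotes the counts in design $n'$.

Fix an outcome $v$ of $Y$ with $T_{n'}\le\bar c$, and take $\tau,q$ from (A.1). Let $Q$ be the law of the comparisons used by $\psi$ when $Y_\tau=v_\tau$ and the other pairs follow $p$. Let $P$ be their law under $q$. For $e\in\tau$, the law $Q_e$ is that of $J=\ell n_e$ draws without replacement from $N=n'_e\ge2J$ outcomes, of which a fraction $x=v_e/N$ are wins.

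We use a bound of the type given by Stam (1978). After $j$ draws, the remaining fraction of wins has mean $x$ and variance $x(1-x)j/\{(N-j)(N-1)\}$. The chain rule and $\mathrm{KL}(x'\|x)\le(x'-x)^2/\{x(1-x)\}$ give
$$\mathrm{KL}(Q_e\|\mathrm{Ber}(x)^{\otimes J})\le\sum_{j<J}\frac1{N-j}\le\log2.$$
For $x\in\{0,1\}$, this divergence is zero. Each draw has marginal law $\mathrm{Ber}(x)$, so replacing the reference law by $\mathrm{Ber}(q_e)^{\otimes J}$ adds exactly $J\,\mathrm{KL}(x\|q_e)$. Using (A.1), and then $s=1/2$ in (2.1), we get
$$\mathrm{KL}(Q\|P)\le k\log2+\tfrac12(\bar c/2+1)\le a+k\log6+\tfrac12.$$

By data processing,
$$Q(\psi=1)\log\frac1{P(\psi=1)}\le\mathrm{KL}(Q\|P)+\log2\le a+3k.$$
Since $a\ge\log4$, it follows that $Q(\psi=1)\le10(a+3k)/(\ell a)\le1/2$.

Now decompose $f$ under $\mathbb P_p^{n'}$ as in Lemma 3. Then
$$\sum_{\emptyset\ne S\subset\tau}f_S(v_S)=Q(\psi=0)-\mathbb E_pf\ge\tfrac14.$$
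By Cauchy–Schwarz, $\sum_{S\ne\emptyset}f_S(v_S)^2\ge2^{-k-4}$. This inequality no longer involves $\tau$, and it holds at every outcome where the LRT fails to reject. Markov's inequality gives
$$\mathbb P_p^{n'}(T_{n'}\le\bar c)\le2^{k+4}\,\mathrm{Var}_p(f)\le2^{k+4}\beta^{6.4k}\le\beta.$$

**Part (b).** Put $\delta=\varepsilon/6$ and $u=\delta/\kappa$, and note that $(1+\delta)^4\le1+\varepsilon$. Apply Lemma 3 to $f=1-\phi$ under $\mathbb P_p^n$. This gives deterministic weights with $\sum_{S\ne\emptyset}w_S\le\beta$.

Suppose that $T_{n'}\le\bar c$, and take $\tau,q$ from (A.1). Let $x$ equal $\hat p$ on $\tau$ and $p$ elsewhere. Choosing $s=1/(1+\varepsilon)$ in (2.1) gives
$$D_E^n(x\|q)\le a+k\log(3/\varepsilon)+1.$$
By Lemma 4, there is a point $r$, equal to $p$ outside $\tau$, with
$$\mathbb E_r^n\phi\le\tfrac12,\qquad D_E^n(x\|r)\le H:=3k\log(3/\varepsilon).$$
Lemma 3 with $\rho=1/4$ gives a nonempty $S\subset\tau$ such that
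$$\log(1/w_S)\le R^n_{u,S}(r\|p)+(k+1)(1+\kappa/\delta)\log4.$$
By Lemma 2(i) and (ii),
$$R^n_{u,S}(r\|p)\le(1+\delta)^2\{D_S^n(\hat p\|p)+\kappa H/\delta\}.$$
Hence $\log(1/w_S)\le(1+\delta)^2D_S^n(\hat p\|p)+A$, where $A=41\kappa k\varepsilon^{-1}\log(3/\varepsilon)$.

Since $D_S^{n'}\ge(1+\delta)^4D_S^n$, failure to reject implies that some $S$ with $1\le|S|\le k$ and $w_S>0$ satisfies
$$D_S^{n'}(\hat p\|p)\ge(1+\delta)^2\{\log(1/w_S)-A\}.$$
For each fixed $S$, Lemma 1 with $s=1/(1+\delta)$ bounds the probability of this event by $(3/\delta)^k(e^Aw_S)^{1+\delta}$. Summing over $S$ yields
$$\mathbb P_p^{n'}(T_{n'}\le\bar c)\le(3/\delta)^ke^{(1+\delta)A}\beta^{1+\delta}\le(3/\varepsilon)^{50\kappa k/\varepsilon}\beta^{1+\varepsilon/6}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We use a moment-matching result of Juditsky and Nemirovski (2002), in the form stated by Blanchard et al. (2018, display (6.5)), with signs reversed.

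> For every integer $M\ge1$ and $b>0$, there are probability measures $\nu_0$ on $[0,b]$ and $\nu_1$ on $[0,b]\cup\{-b/(4M^2)\}$ whose first $M$ moments agree, with $\nu_1(\{-b/(4M^2)\})\ge1/2$.

Take $M=\lceil\log_2(8k)\rceil$, and define $b$ by
$$nkb^2=512M^4\log\{1/\min(\alpha,\beta)\}.$$
Let $n$ be large enough that $b\le1$ and $2^{-n}\le\alpha$.

Label a chordless cycle $1,\dots,k$. For $\theta\in[-1,1]^{k-1}$, define $p(\theta)$ by $p_{i,i+1}=(1+\theta_i)/2$ for $i<k$. All other edges are *fixed*: set $p_{k1}=1$, and set $p_{ij}=1$ for each edge with $i<j$ and $j>k$. If all $\theta_i\ge0$, then $p(\theta)\in\mathcal H_0(G)$. Let $\mathcal P$ consist of the points $p(\theta)$ for which $I=\{i:\theta_i=-b/(4M^2)\}$ has at least $k/4$ elements.

**Part (a).** Given $p\in\mathcal P$, reject when both of the following occur:

- every comparison on a fixed edge has its prescribed outcome;
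- the average of $2\hat p_{i,i+1}-1$ over $I$ is at most $-b/(8M^2)$.

By Hoeffding's inequality, the Type II error is at most $\exp\{-nkb^2/(512M^4)\}=\min(\alpha,\beta)$.

Let $q\in\mathcal H_0(G)$. If some prescribed outcome has probability at most $1/2$ under $q$, the rejection probability is at most $2^{-n}$. Otherwise, the only possible bad cycle in the sense of Lemma 6 is $1\to\dots\to k\to1$. Then $q_{i,i+1}\ge1/2$ for all $i<k$, and the same Hoeffding bound applies. So the test has level $\alpha$.

**Part (b).** Suppose that $n'b^2\le M/(4e)$. Code the $n'$ comparisons on a cycle edge as signs $\xi_t$. Their density relative to the uniform law is $\prod_t(1+\theta\xi_t)$. The monomials in the $\xi_t$ are orthonormal under that law. Hence the squared $L^2$ distance between the $\nu_0$-mixture and the $\nu_1$-mixture is at most
$$4\sum_{j>M}\binom{n'}jb^{2j}\le4\sum_{j>M}(en'b^2/j)^j\le4^{1-M}.$$
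Their total variation distance is at most $2^{-M}$. With independent $\theta_i$, the distance between the two laws of the full data is thus at most $k2^{-M}\le1/8$.

Every level-$\alpha$ test therefore has average power at most $3/8$ under $\nu_1^{\otimes(k-1)}$. For large $k$, this prior gives $\mathcal P$ probability at least $7/8$. Power at least $3/4$ throughout $\mathcal P$ would give average power at least $21/32$, a contradiction. Finally, $M/(4eb^2)\ge c_0nk/\log^3k$ for a suitable $c_0$. $\blacksquare$

### A.3 Proofs of Theorem 3 and Corollary 1

Let $\mathcal S$ consist of the singletons $\{(i,j)\}$ with $j\ge i+2$ and the sets $\{(i,i+1),(i+1,i+2)\}$. We need two facts.

First, every $q\in\mathcal H_0$ has $q_e\le1/2$ throughout some $\tau\in\mathcal S$. Indeed, a violation on $i<j<l$ forces either $q_{il}\le1/2$ or $q_{ij},q_{jl}\le1/2$.

Second, for $\tau\in\mathcal S$, let $q^\tau$ equal $1/2$ on $\tau$ and $p$ elsewhere. Then $q^\tau\in\overline{\mathcal H}_0$, because lowering its entries on $\tau$ slightly violates WST.

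Put $t_\tau=D^n_\tau(q^\tau\|p)$, so that $e^{-t_\tau}=\prod_{e\in\tau}b_e$. The first fact and Lemma 5 give the upper bound in Theorem 3.

For the converse, apply Lemma 3 to $q^\tau$ with $k=2$, $\rho=1-\alpha-\beta$ and $u=\varepsilon/\kappa$. Together with Lemma 2(ii), it gives a nonempty $S\subset\tau$ with
$$w_S\ge(\rho/16)^{1+\kappa/\varepsilon}e^{-(1+\varepsilon)t_\tau}.$$
Each nonempty $S$ is contained in at most two members of $\mathcal S$. Summing over $\tau$ and using $\sum w_S\le\beta$ proves Theorem 3.

For the corollary, let $p\in\mathcal H_{1m}(\Delta)$. By the second fact, each $\tau\in\mathcal S$ contains a pair with $p_e\ge1/2+\Delta$. By the first fact, $T_n\le c$ implies that some such pair satisfies
$$\inf_{x\le1/2}n\,\mathrm{KL}(\hat p_e\|x)\le\bar c/2+1.$$
This event is decreasing in $Y_e$, so its probability is largest at $p_e=1/2+\Delta$. Lemma 5 for a single pair, followed by a union bound, bounds the Type II error by $Km^{2-2(1-\varepsilon)\lambda_m}$. Taking $\varepsilon$ small proves the first assertion.

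For the second, set $p_{ij}=1/2+\Delta$ for all $i<j$. This point lies in $\mathcal H_{1m}(\Delta)$, and for small $\varepsilon$,
$$W(1+\varepsilon)\ge\binom{m-1}2m^{-2(1+\varepsilon)\lambda_m}\to\infty.$$
The converse in Theorem 3 then forces the power to be at most $\alpha+o(1)$. $\blacksquare$

### A.4 Proof of Theorem 4

We work on the scale $y(x)=\arcsin(2x-1)$ and write $y_{ij}=y(p_{ij})$. Fix $\zeta\in(0,1/10)$. In each argument, we let $m\to\infty$ and then $\zeta\to0$. The constant $c_*$ comes from
$$\int_0^{\log_2m}\sqrt{3\log(m4^t)}\,dt=\frac{3-3^{-1/2}}{\log2}(\log m)^{3/2}=\frac\pi2\sqrt{c_*\log^3m}.\tag{A.2}$$

**Upper bounds.** Let $0\le y_{ij}\le(1-\zeta)\pi/2$ for $i<j$. Suppose that we have sets $S_t$ of at most three pairs and numbers $\delta_t$ with $\max_t\delta_t\to0$. Suppose also that each null point $q$ satisfies $\|y(q_{S_t})-y(p_{S_t})\|_2\ge\delta_t$ for some $t$.

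The divergence $\mathrm{KL}(x\|p_e)$ increases as $x$ moves away from $p_e$. Lemma 2(iii) therefore gives $D^n_{S_t}(q\|p)\ge(1-o(1))n\delta_t^2/2$. By Lemma 5, for large $m$,
$$\mathbb P_p(T_n\le\bar c)\le K\sum_te^{-(1-\zeta)n\delta_t^2/2}.\tag{A.3}$$

*SST.* Put $y_{ij}=(j-i)\theta$, where $\theta=(1-\zeta)\pi/(2m)$. If $q$ violates SST, then one of the inequalities
$$q_{i,i+1}\le1/2,\qquad q_{i,j+1}\le q_{ij},\qquad q_{i-1,j}\le q_{ij}$$
holds for some $i<j$. This gives at most $m^2$ sets, each with $\delta_t=\theta/\sqrt2$. The bound (A.3) tends to zero when $n\theta^2\ge8(1+2\zeta)\log m$.

*LST.* Put $M=\binom m2$ and $\theta=(1-\zeta)\pi/(2M)$. The scores $z_i=-2^i$ have distinct positive differences. List the pairs as $e_1,\dots,e_M$ in increasing order of these differences, and set $y(p_{e_t})=t\theta$.

Every $q$ with $1/2<q_{e_1}<\dots<q_{e_M}$ satisfies LST. The complement of this set is $2$-local and contains the null, so its LRT has level $\alpha$. For this LRT, (A.3) holds with $M$ sets and $\delta_t=\theta/\sqrt2$. Again, $n\theta^2\ge8(1+2\zeta)\log m$ suffices.

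*MST.* Put $y_{ij}=g(j-i)$, where
$$g(d)=\theta\int_{-1}^{\log_2d}\sqrt{3\log(m4^t)}\,dt$$
and $\theta$ is chosen so that $g(m)=(1-\zeta)\pi/2$. By (A.2), $\theta^{-2}\sim(1-\zeta)^{-2}c_*\log^3m$.

If $q$ violates MST, then either some $q_{i,i+1}\le1/2$, or $q_{il}\le\min(q_{ij},q_{jl})$ for some $i<j<l$. Otherwise, induction on $l-i$ gives $q_{il}>1/2$ for all $i<l$, and MST follows.

The function $g$ is concave on $[1,m]$. For a triple with $l-i=d$, we therefore have
$$2y_{il}-y_{ij}-y_{jl}\ge2\{g(d)-g(d/2)\}\ge2\theta\sqrt{3\log(md^2/4)}.$$
This contrast is nonpositive when $q_{il}\le\min(q_{ij},q_{jl})$, and its coefficient vector has norm $\sqrt6$. We may thus take the distance for this triple to be $\theta\sqrt{2\log(md^2/4)}$. The same value with $d=1$ works for adjacent pairs.

There are at most $md$ sets for each $d$. If $n\theta^2\ge1+2\zeta$, then (A.3) is at most
$$K\sum_{d\ge1}md\,(md^2/4)^{-(1-\zeta)(1+2\zeta)}\to0.$$

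**Lower bounds: common setup.** Suppose that $p$ is $(\alpha,\beta)$-verifiable with $n$ comparisons per pair. Then $p$ satisfies the axiom, and we may label the items so that $y_{ij}\ge0$ for $i<j$.

Choose $u=u(\zeta)>0$ small, and call $nR_u(r_e\|p_e)$ the *cost* of moving $p_e$ to $r_e$. Lemmas 2 and 3 give the following facts, with moves measured on the $y$ scale.

- **(F1)** An upward move of length $x$ costs at most $nx^2$.
- **(F2)** A move of length $x\le x_0(\zeta)$ that starts at or below $(1-\zeta/2)\pi/2$ costs at most $(1+\zeta)nx^2/2$.
- **(F3)** There are weights with $\sum w_S\le1$ and a constant $\gamma=\gamma(\alpha,\beta,\zeta)>0$ with the following property. If moving at most three entries produces a point of $\overline{\mathcal H}_0$, then some nonempty subset $S$ of them has $w_S\ge\gamma e^{-\mathrm{cost}(S)}$.

**Lower bounds for SST and LST.** Consider a nondecreasing chain of at least $(1-\zeta)M$ entries in $[0,\pi/2]$, and put $\theta=\pi/(2M)$.

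Discard the steps longer than $(1+10\zeta)\theta$. There are at most $M/(1+10\zeta)\le(1-5\zeta)M$ of them. Also discard the steps longer than $\theta/2$ that start above $(1-\zeta)\pi/2$. There are at most $2\zeta M$ of these.

At least $2\zeta M-1$ steps remain. For large $M$, they include at least $\zeta M/2$ disjoint couples of entries. The two entries in each couple can be made equal at total cost at most
$$B=(1+10\zeta)^3n\theta^2/4.$$
For a step of length at most $\theta/2$, raise the lower entry and use (F1). For a longer step, move both entries to their midpoint and use (F2).

If we find $J$ disjoint couples whose equalized points lie in $\overline{\mathcal H}_0$, then (F3) gives
$$\gamma Je^{-B}\le1.\tag{A.4}$$

For SST, take $M=m$ and use the chains $y_{i,i+1}\le\dots\le y_{im}$ for $i\le\zeta m$. After equalizing the entries $(i,j)$ and $(i,j+1)$, an arbitrarily small decrease of the second violates SST. Hence we may take $J\ge\lfloor\zeta m\rfloor\zeta m/2$.

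For LST, take $M=\binom m2$ and sort all entries into one chain. Call a couple *linked* if it has the form $\{(i,j),(j,l)\}$ with $i<j<l$. For an unlinked couple $\{(i,j),(i',j')\}$, every LST point $q$ satisfies the quadruple condition (Debreu, 1958):
$$\operatorname{sign}(q_{ij}-q_{i'j'})=\operatorname{sign}(q_{ii'}-q_{jj'}).$$
The right side involves neither member of the couple. Breaking the tie in a suitable direction thus violates LST, so the equalized point is in $\overline{\mathcal H}_0$.

For a linked couple, put $\sigma=z_i+z_l-2z_j$, where $z$ are scores for $p$. Suppose that another of the disjoint couples, $\{(i',j),(j,l')\}$, has $0\le\sigma'\le\sigma$. Then $p_{i'j}\ge p_{jl'}$ and $p_{ii'}\ge p_{l'l}$. Any LST point $q$ agreeing with $p$ outside the first couple therefore has scores $\tilde z$ with
$$\tilde z_i+\tilde z_l\ge\tilde z_{i'}+\tilde z_{l'}\ge2\tilde z_j.$$
This forces $q_{ij}\ge q_{jl}$, so the equalized point is again in $\overline{\mathcal H}_0$. The case $\sigma\le\sigma'\le0$ is symmetric. At most two couples are lost for each middle item $j$, and we may take $J\ge\zeta M/2-2m$.

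In both cases, $\log J\ge(2-o(1))\log m$. Thus (A.4) yields
$$n\ge(1-o(1))(1+10\zeta)^{-3}\,\frac{32M^2\log m}{\pi^2},$$
which gives the two stated constants.

**Lower bound for MST.** Extra comparisons can be ignored, so we may assume that $n\ge\log^2m$. Define
$$d_0=1,\qquad h_t=\lceil\zeta d_t\rceil,\qquad d_{t+1}=2d_t+2h_t,\qquad L=\left\lfloor\frac{\log(m/12)}{\log(2+2\zeta)}\right\rfloor.$$
Since $d_{t+1}+2\le(2+2\zeta)(d_t+2)$, we have $2^t\le d_t\le m/4$ for $t\le L$. Put
$$\Delta_t=(1-\zeta)\sqrt{3\log(m4^t)/n},$$
which tends to zero uniformly in $t\le L$. Set $g_0=0$ and
$$g_{t+1}=\begin{cases}g_t+\Delta_t&\text{if }g_t\le(1-\zeta)\pi/2,\\ g_t+\Delta_t/3&\text{otherwise.}\end{cases}$$

We construct sets $[m]=V_0\supset V_1\supset\dots\supset V_L$ with the following property.

> Each $i\in V_t$ has at most $d_t$ items $j\in V_t$ with $j>i$ and $y_{ij}<g_t$, and at most $d_t$ items $j\in V_t$ with $j<i$ and $y_{ji}<g_t$.

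This holds for $t=0$. Given $V_t$, call a pair $i<l$ in $V_t$ *exceptional* if $y_{il}<g_{t+1}$ and at least $2d_t+h_t$ items of $V_t$ lie strictly between $i$ and $l$. Let $U$ be the set of items that are the left end of more than $h_t$ exceptional pairs. We show that $U$ is small.

For each $i\in U$, choose $h_t$ exceptional pairs $(i,l)$. For each of these, consider the $2d_t+h_t$ items of $V_t$ immediately after $i$. By the property, we can choose $h_t$ of them, denoted $j$, with $y_{ij},y_{jl}\ge g_t$. This produces $|U|h_t^2$ distinct triples.

A given pair occurs at most $h_t$ times as $(i,l)$, at most $h_t$ times as $(i,j)$, and at most $2d_t+h_t$ times as $(j,l)$. So it belongs to at most $5d_t$ triples. Any two pairs of a triple determine that triple.

For each triple, we reach $\overline{\mathcal H}_0$ by making $y_{il}\le\min(y_{ij},y_{jl})$.

- If $g_t\le(1-\zeta)\pi/2$, lower $y_{il}$ to $g_t+\Delta_t/3$ and raise the other two entries to that value, each only if necessary. By (F2), the costs are at most $(1+\zeta)n\Delta_t^2$ times $2/9$, $1/18$ and $1/18$.
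- Otherwise, raise $y_{ij}$ and $y_{jl}$ to $y_{il}$ if necessary. By (F1), each move costs at most $n\Delta_t^2/9$.

In both cases, each move costs at most $2A/3$ and the total cost is at most $A$, where $A=(1-\zeta)\log(md_t^2)$.

By (F3), each triple contains either a singleton of weight at least $\gamma e^{-2A/3}$ or a larger set of weight at least $\gamma e^{-A}$. The weights sum to at most one, so
$$\gamma|U|h_t^2\le5d_te^{2A/3}+e^A\le6m^{1-2\zeta/3}d_t^2,$$
where the last step uses $d_t\le m$. Hence $|U|\le6m^{1-2\zeta/3}/(\gamma\zeta^2)$. The same bound holds for the corresponding set of right ends.

Remove both sets from $V_t$ to obtain $V_{t+1}$. On each side, a remaining item has at most $h_t$ exceptional pairs and at most $2d_t+h_t$ other pairs with value below $g_{t+1}$. This establishes the property for $t+1$.

Since $L=O(\log m)$, we have $|V_L|\ge m/2$ for large $m$. Since $d_L\le m/4$, some pair has value at least $g_L$, and hence $g_L\le\pi/2$. The increments of the second kind total at most $\zeta\pi/2$, so
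$$\sum_{t<L}\Delta_t\le(1+2\zeta)\frac\pi2.$$
Equivalently,
$$\sqrt n\ge\frac{2(1-\zeta)}{\pi(1+2\zeta)}\sum_{t<L}\sqrt{3\log(m4^t)}.$$
Here $L/\log_2m\to\log2/\log(2+2\zeta)$, which tends to one as $\zeta\to0$. Comparing the sum with (A.2) gives $\liminf n/\log^3m\ge c_*$. $\blacksquare$

## B Lemmas and their Proofs

**Lemma 1.** *For $|S|\le k$, $s\in(0,1)$ and $t\in\mathbb R$,*
$$\mathbb P_p\{D^n_S(\hat p\|p)\ge t\}\le\left(\frac{1+s}{1-s}\right)^ke^{-st}.$$

*Proof.* Put $Z_e=n_e\mathrm{KL}(\hat p_e\|p_e)$. The two Chernoff bounds give $\mathbb P_p(Z_e\ge x)\le2e^{-x}$. Hence $\mathbb E_pe^{sZ_e}\le1+2s/(1-s)$. Now use independence and Markov's inequality. $\blacksquare$

For $u\in(0,1]$, the Rényi divergence of order $1+u$ is
$$R_u(r\|p)=u^{-1}\log\{r^{1+u}p^{-u}+(1-r)^{1+u}(1-p)^{-u}\},$$
with $R_u(p\|p)=0$. Write $R^n_{u,S}(r\|p)=\sum_{e\in S}n_eR_u(r_e\|p_e)$, and recall that $y(x)=\arcsin(2x-1)$.

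**Lemma 2.** *Let $x,r\in[0,1]$. In (i)–(iii), let $p\in[\eta,1-\eta]$.*

*(i) For $\delta>0$, $\mathrm{KL}(r\|p)\le(1+\delta)\{\mathrm{KL}(x\|p)+(\kappa/\delta)\mathrm{KL}(x\|r)\}$.*

*(ii) For $0<u\le1/\kappa$, $R_u(r\|p)\le(1+\kappa u)\mathrm{KL}(r\|p)$.*

*(iii) As $r-p\to0$, $\mathrm{KL}(r\|p)=(1+o(1))\{y(r)-y(p)\}^2/2$, uniformly in $p$.*

*(iv) If $1/2\le p\le r\le1$ and $0<u\le1$, then $R_u(r\|p)\le\{y(r)-y(p)\}^2$.*

*Proof.* For $r\in(0,1)$, let $Z$ be the log-likelihood ratio of $\mathrm{Ber}(r)$ to $\mathrm{Ber}(p)$. Then $Z\le\log(1/\eta)$. For all real $t$,
$$t^2\le(2+\max(t,0))(e^{-t}-1+t).$$
For $t\le0$, this follows from Taylor's formula. For $t\ge0$, the difference vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$. Taking expectations gives
$$\mathbb E_rZ^2\le\kappa\,\mathrm{KL}(r\|p).\tag{B.1}$$

(i) Since $dr/dy=\sqrt{r(1-r)}$, the squared derivative of $\mathrm{KL}(r\|p)$ with respect to $y(r)$ equals $\mathrm{Var}_rZ$. By (B.1), $\sqrt{\mathrm{KL}(\cdot\|p)}$ is $\sqrt\kappa/2$-Lipschitz on the $y$ scale, including the endpoints by continuity. Jensen's inequality gives
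$$\mathrm{KL}(x\|r)\ge-2\log\left\{\sqrt{xr}+\sqrt{(1-x)(1-r)}\right\}=-2\log\cos\frac{y(x)-y(r)}2\ge\frac{\{y(x)-y(r)\}^2}4.$$
Thus $\sqrt{\mathrm{KL}(r\|p)}\le\sqrt{\mathrm{KL}(x\|p)}+\sqrt{\kappa\,\mathrm{KL}(x\|r)}$. Squaring and applying Young's inequality proves (i).

(ii) Since $e^t\le1+t+t^2$ for $t\le1$,
$$uR_u(r\|p)=\log\mathbb E_re^{uZ}\le u\,\mathrm{KL}(r\|p)+u^2\mathbb E_rZ^2.$$
Apply (B.1), and use continuity for $r\in\{0,1\}$.

(iii) This is Taylor's formula on a compact subinterval of $(0,1)$.

(iv) We may assume that $p<r$. Rényi divergences increase with their order, so $R_u\le R_1\le(r-p)^2/\{p(1-p)\}$. Also, $r-p\le\sqrt{p(1-p)}\{y(r)-y(p)\}$, because $\sqrt{x(1-x)}$ decreases on $[1/2,1]$. $\blacksquare$

**Lemma 3.** *Let $f(Y)$ take values in $[0,1]$, and let $p\in[0,1]^E$. For $S\subset E$, define*
$$f_S(v_S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\mathbb E_pf(v_{S'},Y_{E\setminus S'}),\qquad w_S=\mathbb E_pf_S(Y_S)^2.$$
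*Then, for every $\tau\subset E$,*
$$\mathbb E_pf(v_\tau,Y_{E\setminus\tau})=\sum_{S\subset\tau}f_S(v_S),\qquad\sum_{S\ne\emptyset}w_S=\mathrm{Var}_p(f)\le\mathbb E_pf.$$
*Suppose further that $|\tau|\le k$, that $r=p$ outside $\tau$, and that $\mathbb E_rf-\mathbb E_pf\ge\rho>0$. Then, for $u\in(0,1]$, some nonempty $S\subset\tau$ satisfies*
$$w_S\ge(\rho4^{-k})^{1+1/u}\exp\{-R^n_{u,S}(r\|p)\}.$$

*Proof.* The first assertions are the decomposition of Hoeffding (1948) and Efron and Stein (1981). The identity is Möbius inversion. Each $f_S$ has mean zero in each of its variables, so distinct terms are orthogonal.

For the last assertion, $\sum_{\emptyset\ne S\subset\tau}\mathbb E_rf_S\ge\rho$. Hence some term is at least $\rho2^{-k}$. Write $R=R^n_{u,S}(r\|p)$ for this $S$; we may assume that it is finite. The likelihood ratio $\Lambda$ of $Y_S$ satisfies $\mathbb E_p\Lambda^{1+u}=e^{uR}$. Put $t=1+1/u\ge2$. Hölder's inequality and $|f_S|\le2^k$ give
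$$(\rho2^{-k})^t\le e^R\,\mathbb E_p|f_S|^t\le e^R2^{kt}w_S.\qquad\blacksquare$$

**Lemma 4.** *Suppose that $\mathbb E_q\phi\le e^{-a}\le1/2$ and $D_E^n(x\|q)\le a+h$, where $h\ge0$. Then there is a point $r$, with $r_e=x_e$ wherever $x_e=q_e$, such that*
$$\mathbb E_r\phi\le\tfrac12\qquad\text{and}\qquad D_E^n(x\|r)\le h+\log2.$$

*Proof.* Finiteness of the divergence implies that $q_e\in(0,1)$ wherever $x_e\ne q_e$. First suppose that $x_e\in(0,1)$ at these coordinates as well.

For $s\in[0,1]$, the normalized mass function $\mathbb P_x^{1-s}\mathbb P_q^s/Z_s$, with powers taken pointwise, is a product of binomial laws. Its parameter $r_s$ moves continuously from $x$ to $q$. Hölder's inequality gives $\mathbb E_{r_s}\phi\le e^{-sa}/Z_s$. Direct calculation gives $D_E^n(x\|r_s)=sD_E^n(x\|q)+\log Z_s$. Hence
$$\mathbb E_{r_s}\phi\le\exp\{h-D_E^n(x\|r_s)\}.$$
If $D_E^n(x\|q)\le h+\log2$, take $r=q$. Otherwise, choose $s$ with $D_E^n(x\|r_s)=h+\log2$.

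In general, apply this argument to $x+(q-x)/j$ for $j\ge2$. These points satisfy the hypothesis by convexity. A limit point of the resulting points $r$ has the required properties, by continuity of the power function and lower semicontinuity of the divergence. $\blacksquare$

**Lemma 5.** *Let $p\in[\eta,1-\eta]^E$, and let $(S_j,t_j)$ be a finite list with $|S_j|\le3$ and $t_j\ge0$. Suppose that each $q\in\mathcal H_0$ satisfies $D^n_{S_j}(q\|p)\ge t_j$ for some $j$. Then, for $c\ge0$ and $\varepsilon\in(0,1)$,*
$$\mathbb P_p(T_n\le c)\le K(\varepsilon,\eta,c)\sum_je^{-(1-\varepsilon)t_j}.$$

*Proof.* Put $\delta=\varepsilon/2$. If $T_n\le c$, some null point $q$ has $D_E^n(\hat p\|q)\le c/2+1$. By Lemma 2(i), some $j$ then satisfies
$$D^n_{S_j}(\hat p\|p)\ge\frac{t_j}{1+\delta}-\frac{\kappa(c/2+1)}\delta.$$
Apply Lemma 1 with $s=1/(1+\delta)$, note that $(1+\delta)^{-2}\ge1-\varepsilon$, and sum over $j$. $\blacksquare$

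**Lemma 6.** *Call an oriented cycle of $G$ bad for $q$ if $q_{ij}\ge1/2$ along every edge $i\to j$, with at least one strict inequality. Then $q\in\mathcal H_0(G)$ if and only if $q$ has a bad cycle, and a shortest bad cycle is chordless. In particular, $\mathcal H_0(G)$ is $k(G)$-local.*

*Proof.* A bad cycle contradicts transitivity in every completion.

Conversely, suppose that there is no bad cycle. Draw $i\to j$ for each observed pair with $q_{ij}\ge1/2$. Every strict edge joins two different strongly connected components, and every tie lies within one component. Order the components topologically. Give each unobserved pair the value $1/2$ within a component, and let the earlier component win with probability one otherwise. This completion satisfies WST.

Finally, a chord splits a bad cycle into two directed paths. If the chord is strict, it closes one of them into a shorter bad cycle. If it is a tie, use it to close a path containing a strict edge. Hence a shortest bad cycle has no chord, and its edges form a witness. $\blacksquare$
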